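# Coloring Incorrect Reasoning with Finite Samples: When Sampled SPO Beats GRPO at Every Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

Group Relative Policy Optimization (GRPO) learns nothing from a group of responses that are all incorrect. Spectral Policy Optimization (SPO) gives such responses partial credit. Chen et al. (2025) proved that this accelerates learning in a two-step model with exact expected updates, and left sampled updates open. We compare the sampled algorithms for every horizon and group size, and identify sharp conditions on the training schedule. With one group per iteration and small step sizes proportional to $k^{-\gamma}$, SPO has strictly higher expected accuracy at every iteration for each $\gamma\in(0,1]$. This can fail infinitely often at $\gamma=0$. For individual runs the threshold is $\gamma=2/3$. Above it, SPO takes and keeps the lead with high probability. At or below it, two independent runs almost surely exchange the lead infinitely often. The population theorem is the infinite-batch case of our result.

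## 1. Introduction

Reinforcement learning with verifiable rewards is a standard way to train reasoning models (Guo et al., 2025). GRPO (Shao et al., 2024) samples a group of responses and standardizes their binary rewards, so an *all-negative-sample* group produces no update. SPO (Chen et al., 2025) ranks the responses in such a group by the position of their first mistake.

The theoretical case for SPO is a per-iteration comparison with two reasoning steps, two responses per group and population gradients. Theorem 3.2 of Chen et al. (2025) states that both methods converge, that SPO is always better on the first step, and that it is eventually more accurate. The revised version (Chen et al., revised), which renames the method SGPO, proves the last claim for every iteration. Both versions suggest that concentration inequalities should give a sample-level result under conditions that they do not specify.

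Those conditions are delicate. With a constant step size, the population advantage of SPO after $k$ iterations has order $k^{-2}$. At a fixed batch size, the sampling fluctuations have order $k^{-1}$. So the noise is eventually much larger than the effect we want to establish.

**Contribution.** We prove a per-iteration comparison for the sampled algorithms, for all horizons $H\ge2$ and group sizes $G\ge2$.

1. We show that SPO is ahead *in expectation* at every iteration and on every prefix. It suffices that the ratio of step size to batch size is small and decays at any polynomial rate. This includes schedules whose fluctuations far exceed the advantage. For $H,G\ge3$, we show that the decay cannot be dropped.
2. We identify the series that decides whether SPO stays ahead *along the realized runs*. If its sum is small, SPO stays ahead with high probability. If it diverges and the ratio above is nonincreasing, the lead changes infinitely often almost surely.

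**Related works.** The closest result is the population theorem of Chen et al. (2025; revised). We borrow their idea of comparing an SPO state with the symmetric GRPO state of equal accuracy. Liu et al. (2026) and Mousavi-Hosseini & Erdogdu (2026) compare the sample complexities of process and outcome rewards, for reasoning trees and linear autoregressive models respectively. Such bounds do not order two learning curves at each iteration. Further connections are discussed in Appendix B.

## 2. Preliminaries and Technical Background

**Reasoning and rewards.** We use the model of Chen et al. with $H$ steps in place of two. Each step has one correct and one incorrect action, and there is no further choice after a mistake. Let $x_h$ be the difference of the two softmax logits at step $h$, and put

$$u_h=e^{x_h},\quad p_h=\frac{u_h}{1+u_h},\quad \delta_h=1-p_h,\quad P_h=\prod_{j\le h}p_j,\quad J=P_H,$$

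with $P_0=1$. The length $L$ of the correct prefix of a response satisfies $\mathbb P(L\ge h)=P_h$. The accuracy is $J$.

GRPO uses the reward $\mathbf 1\{L=H\}$. SPO does too, except in all-negative-sample groups, where it uses $r_L$ for fixed numbers $0\le r_0<\dots<r_{H-1}<1$.

**GRPO update.** A group consists of $G$ independent responses. Their advantages $A_i$ are their rewards standardized so that $\sum_iA_i=0$ and $\sum_iA_i^2=G$. If all rewards agree, then $A_i=0$. Iteration $k$ draws $N_k$ independent groups. It adds to the logits the sum of the advantage-weighted scores, multiplied by $\eta_k/(N_kGH)$. As in the original analysis, there is no clipping or importance sampling, and $x^{(0)}=0$.

**Remark 2.1.** Chen et al. restrict partial credit to all-negative-sample groups in their experiments. For $G=2$ the restriction has no effect, so our algorithm also coincides with the one in their theorem.

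## 3. Main Results

### 3.1. Sample-level dynamics

For one group define

$$S_h=\frac{1}{G\sqrt{G-1}}\sum_{i=1}^GA_i\mathbf 1\{L_i\ge h\},\qquad \xi_h=S_h-p_hS_{h-1}.$$

The score of the correct logit at step $h$ is $\mathbf 1\{L\ge h\}-p_h\mathbf 1\{L\ge h-1\}$, and the other logit has the opposite score. Both methods therefore read

$$x^{(k+1)}=x^{(k)}+\frac{\alpha_k}{N_k}\sum_{i=1}^{N_k}\xi^{(k,i)},\qquad \alpha_k=\frac{2\sqrt{G-1}}{H}\,\eta_k. \tag{1}$$

We allow $N_k=\infty$, meaning that the average is replaced by its conditional expectation. The schedule $(\alpha_k,N_k)$ is deterministic. Set

$$\varepsilon_k=\frac{\alpha_k}{N_k},\qquad \tau_k=1+\sum_{j<k}\alpha_j,\qquad V_k=\sum_{j<k}\alpha_j\varepsilon_j\tau_j,\qquad D_k=\frac{\min\{\tau_k-1,1\}}{\tau_k^2}.$$

A schedule is *admissible* in either of two cases:

- $0<\alpha_k\le\alpha_*$ for all $k$ and $\sum_k\alpha_k=\infty$, where $\alpha_*\in(0,1)$ is the constant in the theorem below;
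- $H=G=2$ and $\eta_k\equiv1$, which we call the *original setting*.

For any quantity $X$, write $[\![X]\!]=X_{\texttt{SPO}}-X_{\texttt{GRPO}}$.

### 3.2. Theory on the sampled model

**Theorem 3.1.** *Let $H,G\ge2$. There are $\alpha_*,c,C>0$, depending only on $H$ and $G$, such that the following hold for independent runs of SPO and GRPO with the same admissible schedule.*

*(i) Both methods learn: $J^{(k)}\to1$ almost surely.*

*(ii) SPO is ahead in expectation. For each $\beta\in(0,1]$ there is $\varepsilon_*=\varepsilon_*(\beta,H,G)>0$ such that, if $k\ge1$ and $\varepsilon_j\le\varepsilon_*\tau_j^{-\beta}$ for all $j<k$, then*

$$\mathbb E[\![P_h^{(k)}]\!]\ge cD_k\quad(1\le h\le H),\qquad \mathbb E[\![J^{(k)}]\!]\le CD_k.$$

*(iii) SPO is ahead along the runs. For each $t\in(0,1]$, with probability at least $1-CV_\infty/t^2$,*

$$[\![P_h^{(k)}]\!]\ge cD_k\quad\text{for all }1\le h\le H\text{ and all }k\text{ with }\tau_k\ge1+t.$$

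*(iv) The series in (iii) is the right one. If $\varepsilon_k$ is nonincreasing and $V_\infty=\infty$, then almost surely $[\![J^{(k)}]\!]$ is positive infinitely often and negative infinitely often.*

*(v) Part (ii) fails for $\beta=0$. Let $H,G\ge3$, $\alpha_k\equiv\alpha$ and $N_k\equiv N<\infty$. For all but countably many values of $\varrho=(r_1-r_0)/(r_2-r_0)$,*

$$\liminf_{k\to\infty}k\,\mathbb E[\![J^{(k)}]\!]<0<\limsup_{k\to\infty}k\,\mathbb E[\![J^{(k)}]\!].$$

**Remark 3.2** (Theoretical insights). The original setting with $N_k\equiv\infty$ gives all three parts of the theorem of Chen et al., in its stronger revised form. With finite batches, being better on average and being better along a run require very different amounts of noise reduction. For a constant schedule, (ii) still applies while $\tau_k\le(\varepsilon_*/\varepsilon_0)^{1/\beta}$, for every $\beta\in(0,1]$. So the first reversal in (v) occurs later than any fixed power of $1/\varepsilon_0$ as $\varepsilon_0\to0$.

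**Remark 3.3** (Technical novelty). Part (ii) applies even where (iv) does, so it cannot be proved by keeping each run within the population gap. Instead, we show that the two methods have the same leading noise moments at every fixed order. Their sampling errors then cancel in the difference of expected accuracies.

## 4. Examples

**One group per iteration.** Let $N_k=1$ and $\alpha_k=\alpha_0(k+1)^{-\gamma}$, with $0\le\gamma\le1$ and $\alpha_0$ sufficiently small.

| Exponent | Expected accuracy | Realized accuracy |
|---|---|---|
| $2/3<\gamma\le1$ | SPO ahead for all $k\ge1$ | SPO ahead for all $k\ge k_0$ with high probability |
| $0<\gamma\le2/3$ | SPO ahead for all $k\ge1$ | infinitely many lead changes |
| $\gamma=0$ | infinitely many lead changes, under (v) | infinitely many lead changes |

Indeed, $\varepsilon_k\le\alpha_0\tau_k^{-\gamma}$, and $V_\infty<\infty$ exactly when $\gamma>2/3$. In that case $V_\infty\le C_\gamma\alpha_0^2$. Taking $t=\tau_{k_0}-1\le1$ in (iii) bounds the failure probability by $CC_\gamma(\sum_{j=1}^{k_0}j^{-\gamma})^{-2}$, which does not depend on $\alpha_0$.

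**The original setting.** Here $\tau_k=k+1$. SPO is ahead in expectation for all $k\ge1$ if $N_k\ge(k+1)^\beta/\varepsilon_*$, however small $\beta$ is. It is ahead along the runs for all $k\ge1$ with probability at least $1-C\sum_k(k+1)/N_k$. If $N_k$ is nondecreasing and this series diverges, the probability is zero.

## 5. Conclusion

The per-iteration advantage of SPO survives sampling, for every horizon and group size in the stylized model. Any polynomial decay of a small noise level preserves it in expectation. Preserving it along a run is governed by $\sum_k\alpha_k^2\tau_k/N_k$.

## References

Bay, Y. Y. and Yearick, K. A. GRPO, Dr. GRPO, and DAPO are three operations on one number: The group-standard-deviation identity. *ArXiv Preprint: 2607.00152*, 2026.

Bertoin, J., Biane, P., and Yor, M. Poissonian exponential functionals, q-series, q-integrals, and the moment problem for log-normal distributions. In *Seminar on Stochastic Analysis, Random Fields and Applications IV*, 2004.

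Chen, P., Li, X., Li, Z., Chen, X., and Lin, T. Spectral policy optimization: Coloring your incorrect reasoning in GRPO. In *AI for Math Workshop at ICML*, 2025.

Chen, P., Li, X., Li, Z., Chen, X., and Lin, T. Stepwise guided policy optimization: Coloring your incorrect reasoning in GRPO. *ArXiv Preprint: 2505.11595*, revised version.

Flajolet, P. Approximate counting: A detailed analysis. *BIT*, 25:113–134, 1985.

Guo, D. et al. DeepSeek-R1: Incentivizing reasoning capability in LLMs via reinforcement learning. *ArXiv Preprint: 2501.12948*, 2025.

Hall, P. and Heyde, C. C. *Martingale Limit Theory and Its Application*. Academic Press, 1980.

Liu, H. et al. Save the good prefix: Precise error penalization via process-supervised RL to enhance LLM reasoning. *ArXiv Preprint: 2601.18984*, 2026.

Mei, J. et al. Stochastic gradient succeeds for bandits. In *ICML*, 2023.

Morris, R. Counting large numbers of events in small registers. *Communications of the ACM*, 21:840–842, 1978.

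Mousavi-Hosseini, A. and Erdogdu, M. A. Post-training with policy gradients: Optimality and the base model barrier. *ArXiv Preprint: 2603.06957*, 2026.

Shao, Z. et al. DeepSeekMath: Pushing the limits of mathematical reasoning in open language models. *ArXiv Preprint: 2402.03300*, 2024.

Talay, D. and Tubaro, L. Expansion of the global error for numerical schemes solving stochastic differential equations. *Stochastic Analysis and Applications*, 8:483–509, 1990.

Zhou, H. et al. Demystifying group relative policy optimization: Its policy gradient is a U-statistic. *ArXiv Preprint: 2603.01162*, 2026.

## A. Limitations

The model has two actions per step, uniform initialization and an exact judge. We do not quantify how the constants depend on $H$ and $G$. Part (v) does not settle the expected comparison at all iterations for constant schedules with $H=2$ or $G=2$. We also leave open that comparison when $\varepsilon_k$ tends to zero more slowly than every power of $\tau_k$.

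## B. Further Related Works

**Sampled policy gradients.** The binomial formula for the mean binary-reward GRPO update is known; see Bay & Yearick (2026). Zhou et al. (2026) study the GRPO gradient estimator as a U-statistic. Lemma C.4 follows the idea of Mei et al. (2023) that softmax gradient noise is controlled by the expected progress. Estimating errors of expectations separately from errors of paths is classical in stochastic numerics (Talay & Tubaro, 1990).

**Approximate counting.** With a constant schedule, each logit eventually behaves like the counter of Morris (1978). Its periodic fluctuations were found by Flajolet (1985), and the variable $W$ in our proof of (v) is studied by Bertoin et al. (2004). Our addition is to connect these fluctuations to GRPO and to show that partial credit changes the law of their phase.

## C. Missing Proofs

Constants $c,C>0$ may change from line to line. They depend on $H$ and $G$, and on $\beta$ and moment orders where these occur. Put $\lambda_k=1+\log\tau_k$. Since $\alpha_j\le1$, sums such as $\sum_{j<k}\alpha_j\tau_j^{s}$ are comparable to the corresponding integrals over $[1,\tau_k]$. We write $\mathcal F_k$ for the history before iteration $k$ and $\mathbb E_k$ for expectation given $\mathcal F_k$.

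We use two standard facts about martingale differences $X_j$ (Hall & Heyde, 1980, Theorem 2.12 and Corollary 3.1). Let $Q$ be the sum of their conditional variances.

- *Rosenthal's inequality.* For $q\ge2$, $\mathbb E|\sum X_j|^q\le C_q(\mathbb EQ^{q/2}+\sum\mathbb E|X_j|^q)$.
- *Central limit theorem.* For an array with $Q\to\sigma^2$ in probability, $\sigma$ constant, and $\sum\mathbb E|X_j|^3\to0$, the sum converges in law to $\mathcal N(0,\sigma^2)$.

### C.1. Stylized model

Write $s_h=\mathbb ES_h$ and $b_h=\mathbb E\xi_h=s_h-p_hs_{h-1}$.

**Mean update.** Fix the other responses in a group. Then $A_1$ is nondecreasing in $L_1$ under both methods. To see this, let the other rewards have mean $\mu$ and sum of squared deviations $Q$. The standardized value of a reward $\mu+z$ is $(G-1)z/\sqrt{GQ+(G-1)z^2}$, which is nondecreasing in $z$. The reward rule switches only when response 1 becomes the sole success, and then $A_1$ takes its largest possible value $\sqrt{G-1}$.

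Thus $\bar A(l)=\mathbb E[A_1\mid L_1=l]/\sqrt{G-1}\in[-1,1]$ is nondecreasing. From $s_h=\mathbb E[\bar A(L)\mathbf 1\{L\ge h\}]$ we get

$$b_h=w_h\delta_h,\qquad w_h=\mathbb E\big[(\bar A(L)-\bar A(h-1))\mathbf 1\{L\ge h\}\big],\qquad 2\ge w_1\ge\dots\ge w_H\ge0. \tag{2}$$

Each $w_h$ is a polynomial in $\delta$ with coefficients bounded independently of the rewards. It equals $1$ at $\delta=0$.

If exactly $m$ responses have $L_i\ge h$, the ordering of the advantages and Cauchy–Schwarz give

$$0\le S_h\le\frac{\sqrt{m(G-m)}}{G\sqrt{G-1}}\le\frac{m(G-m)}{G(G-1)}. \tag{3}$$

In particular, $|\xi_h|\le1/2$.

For GRPO, the middle inequality is an equality at $h=H$, and all failures have the same advantage. Conditioning on the number of successes gives $s_h=\varphi(J)(1-P_h)$, and so $w_h=\varphi(J)$, where

$$\varphi(J)=\frac1{\sqrt{G-1}}\,\mathbb E\sqrt{\frac{B}{G-B}},\qquad B\sim\mathrm{Bin}(G-1,J).$$

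This function is increasing. The quantity being averaged, including the prefactor, lies between $\mathbf 1\{B\ge1\}/(G-1)$ and $B/(G-1)$. Hence

$$\max\{J/(G-1),\,J(1-J)^{G-2}\}\le\varphi(J)\le J.$$

For SPO, $s_h=\varphi(J)(1-P_h)+e_h$, where $e_h$ is the contribution of all-negative-sample groups. By (3),

$$0\le e_h\le(1-J)^{G-2}(1-P_h)(P_h-J),\qquad\text{so}\qquad s_h\le\frac{\varphi(J)}{J}P_h(1-P_h). \tag{4}$$

The last bound is an equality at $h=0$ and $h=H$.

**Noise.** We have $|\xi_h|\le G^{-1}\sum_i|\mathrm{score}_{i,h}|$, and each score has second moment $P_h\delta_h$. Under GRPO a nonzero update requires a success, either of response $i$ or of another response. Therefore

$$\mathbb E\xi_h^2\le P_h\delta_h\ \text{ for both methods},\qquad \mathbb E\xi_h^2\le GJ\delta_h\ \text{ for GRPO}. \tag{5}$$

If exactly one response is incorrect and its mistake is at step $h$, then under both methods

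$$\xi_j=0\ \ (j<h),\qquad \xi_h=1/G,\qquad \xi_j=\delta_j/G\ \ (j>h). \tag{6}$$

This event has probability $G\delta_h+O(|\delta|^2)$. Two or more responses are incorrect with probability $O(|\delta|^2)$.

**Odds coordinates.** Let $\zeta$ be the batch average of $\xi$ minus $b$. Then (1) becomes

$$u^{(k+1)}=u^{(k)}+\alpha_k\Theta(\delta^{(k)})+n_k, \tag{7}$$

where, suppressing $k$,

$$\Theta_h(\delta)=\frac{u_h(e^{\alpha b_h}-1)}{\alpha}=p_hw_h\int_0^1e^{t\alpha b_h}\,dt,\qquad n_h=u_he^{\alpha b_h}(e^{\alpha\zeta_h}-1).$$

The map $\Theta$ is bounded and Lipschitz on $[0,1]^H$, uniformly in $\alpha\le1$, and $\Theta_h(0)=1$.

### C.2. Technical lemmas

The first three lemmas determine the size of the gap without noise. The last two control the noise.

For $\ell\in[0,\log2]$, put $p=e^{-\ell}$, $\delta=1-p$ and

$$\Gamma(t,\ell)=-\log(p+\delta e^{-t\delta}).$$

This is the increase in $\log p$ when the logit increases by $t\delta$. It is concave in $t$.

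**Lemma C.1.** *For all sufficiently small $t>0$, depending only on $H$, the following hold.*

*(i) $\Gamma(t,\cdot)$ is convex on $[0,\log2]$.*

*(ii) For integers $m,n\ge1$ with $m+n\le H$, for $a,b\in[0,\log2]$, and for $\mu=(ma+nb)/(m+n)$,*

$$m\Gamma(te^{nb},a)+n\Gamma(te^{-ma},b)\ge(m+n)\Gamma(t,\mu).$$

*Proof.* Let $g(\ell)=(1-e^{-\ell})^2$. By analyticity, the expansion $\Gamma=tg-t^2p\delta^3/2+O(t^3)$ may be differentiated twice in $\ell$. We have $g''=2p(2p-1)\ge0$, with equality only at $p=1/2$. At that point $(p\delta^3)''=-1/8$. Thus the second term makes $\Gamma''$ positive near $p=1/2$, and the first does so elsewhere. This proves (i).

For (ii), we first show that

$$F:=me^{nb}g(a)+ne^{-ma}g(b)-(m+n)g(\mu)\ge c\big[(a-b)^2+(a+b)^4\big]. \tag{8}$$

By strict convexity of $g$,

$$F\ge F_1:=m(e^{nb}-1)g(a)-n(1-e^{-ma})g(b),$$

strictly if $a\ne b$. Also $F_1(\mu,\mu)\ge c\mu^4$ and $|\nabla F_1|\le C(a+b)^2$. Hence

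$$F\ge c(a+b)^4-C(a+b)^2|a-b|\ge\tfrac c2(a+b)^4-C'(a-b)^2. \tag{9}$$

Suppose that $0<a\le\log(4/3)$ and $b>0$. Put $\psi(\ell)=\ell\log(g(\ell)/\ell)$ and $\Lambda=ma+nb$. The weighted AM–GM inequality, with weights $ma/\Lambda$ and $nb/\Lambda$, gives

$$F\ge\Lambda e^{(m\psi(a)+n\psi(b))/\Lambda}-\Lambda e^{(m+n)\psi(\mu)/\Lambda}\ge\frac{g(\mu)}{\mu}\big[m\psi(a)+n\psi(b)-(m+n)\psi(\mu)\big].$$

By the integral formula for divided differences, the bracket equals $\frac{mn}{2(m+n)}(a-b)^2\,\mathbb E\psi''(Z)$. Here $Z$ is a uniformly random convex combination of $a,b,\mu$. On $(0,1]$,

$$\psi''(\ell)=\frac4{e^\ell-1}-\frac{\ell}{\cosh\ell-1}-\frac1\ell\ \ge\ \frac1\ell-2+\frac{2\ell}5.$$

This follows from $4/(e^\ell-1)\ge4/\ell-2+\ell/3-\ell^3/180$ and $\ell/(\cosh\ell-1)\le(2/\ell)/(1+\ell^2/12)\le2/\ell-\ell/7$.

The lower bound on $\psi''$ is convex, and $z:=\mathbb EZ\le\frac13\log\frac{16}3<0.56$. So

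$$\mathbb E\psi''(Z)\ge(1-2z+0.4z^2)/z\ge0.005/z.$$

Both $z$ and $g(\mu)/\mu$ are comparable to $a+b$, so $F\ge c(a-b)^2$. Together with (9) and continuity, this proves (8) for $a\le\log(4/3)$.

If $a>\log(4/3)$, Bernoulli's inequality gives

$$F_1\ge mn(1-e^{-a})(e^b-1)\big[(1-e^{-a})-e^{-b}(1-e^{-b})\big].$$

The bracket is positive. Thus $F>0$ for $b>0$, and $F>F_1=0$ for $b=0$. Compactness of the region $a\ge\log(4/3)$ completes the proof of (8).

Finally, $\Gamma(t,\ell)=tg(\ell)-t^2\ell^3/2+O(t^2\ell^4)$. The difference between the two sides of (ii) is therefore

$$tF-\tfrac{t^2}2\big[ma^3+nb^3-(m+n)\mu^3\big]+O(t^2(a+b)^4).$$

The bracket is $O((a-b)^2)$, so (8) proves (ii). □

Let $\Phi_\alpha(J)$ be the accuracy after one population GRPO step from the state $p_1=\dots=p_H=J^{1/H}$.

**Lemma C.2.** *If $\alpha$ is sufficiently small and all $p_h\ge1/2$, then the accuracy after one population SPO step is at least $\Phi_\alpha(J)$.*

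*Proof.* Put $\ell_h=-\log p_h$, $\kappa=\varphi(J)/J\le1$, $U_h=1/P_h$ and $y_h=s_h/P_h$. The step increases $\log J$ by $\sum_h\Gamma(\alpha w_h,\ell_h)$.

By (2), $y_h-y_{h-1}=w_h(U_h-U_{h-1})$. So the polygon through the points $(U_h,y_h)$ is concave, with slopes $w_h$. By (4), it lies on or below the concave curve $\kappa(1-1/U)$ and meets it at both ends.

The polygons with these properties form a compact polytope. At an extreme point, every strict corner lies on the curve. Otherwise we could raise or lower that corner slightly while fixing the neighboring corners, and all constraints would still hold.

An extreme point therefore corresponds to a partition of $\{1,\dots,H\}$ into intervals, with slope $\kappa P_iP_j$ on the interval $(i,j]$. Since the gain in $\log J$ is concave in $w$, it suffices to bound it at these points.

By Lemma C.1(i), replacing the $\ell_h$ in each interval by their average does not increase the gain. By Lemma C.1(ii) with $t=\alpha\kappa P_iP_l$, merging adjacent intervals $(i,j]$ and $(j,l]$ does not increase it either. After all merges we obtain

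$$H\,\Gamma\big(\alpha\varphi(J),-H^{-1}\log J\big)=\log\Phi_\alpha(J)-\log J.\qquad\square$$

For the original setting we use the following result, established in the proof of part (iii) of the main theorem of Chen et al. (revised).

> For $H=G=2$, $\eta=1$ and uniform initialization, the population SPO iterates satisfy $J^{(k+1)}>\Phi_1(J^{(k)})$ for every $k\ge0$.

From now on, bars denote population iterates with the given step sizes.

**Lemma C.3.** *For an admissible schedule, both methods satisfy $\max\{1,c\tau_k\}\le\bar u_h^{(k)}\le C\tau_k$ and $\bar u_h^{(k)}=\tau_k+O(\lambda_k)$. Moreover,*

$$[\![\bar P_h^{(k)}]\!]\ge cD_k\quad(1\le h\le H),\qquad[\![\bar J^{(k)}]\!]\le CD_k.$$

*Proof.* By (2), all population logits are nondecreasing, so $\bar p_h\ge1/2$. The ordering $\bar p_1\ge\dots\ge\bar p_H$ is preserved, because $x+\alpha w/(1+e^x)$ is increasing in both $x$ and $w$. Under GRPO all odds have a common value $v_k$. Since $c\le\Theta_h\le C$ along this trajectory, $c\tau_k\le v_k\le C\tau_k$.

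Define $z_k$ by $(z_k/(1+z_k))^H=\bar J_{\texttt{SPO}}^{(k)}$. In odds coordinates, the symmetric GRPO map is $T(z)=ze^y$, where $y=\alpha\varphi(p^H)(1-p)$ and $p=z/(1+z)$. As $\varphi$ is increasing and $y\le1-p$,

$$T'(z)\ge e^y(1-yp)\ge(1+y)(1-yp)\ge1.$$

Lemma C.2, or the quoted result, gives $z_{k+1}\ge T(z_k)$. Hence $z_k-v_k$ is nonnegative and nondecreasing.

We next show that it becomes positive. In the original setting, $z_1>v_1$. For small steps, expansion at $x=0$ gives

$$[\![\log\bar J^{(k)}]\!]=\frac{\tau_k-1}4\sum_he_h\big|_{x=0}+O((\tau_k-1)^2).$$

The group with prefix lengths $(1,0,\dots,0)$ shows that $e_1|_{x=0}\ge c$. Thus $z_k-v_k\ge c(\tau_k-1)$ while $\tau_k-1\le2t_0$, for some constant $t_0>0$. Taking $\alpha_*\le t_0$ ensures that some iterate has $\tau_k-1\in[t_0,2t_0]$.

In both cases, $z_k-v_k\ge c\min\{\tau_k-1,1\}$ for all $k$. The ordering of the coordinates gives $\bar P_{h,\texttt{SPO}}^{(k)}\ge(z_k/(1+z_k))^h$. This proves the lower bound on the gap.

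In particular, $|\bar\delta^{(k)}|\le C/\tau_k$ for both methods. Then $\Theta_h=1+O(1/\tau_k)$, and the bounds on $\bar u$ follow from (7).

For the upper bound, evaluate both maps $\Theta$ at the SPO state. Since $e_h=O(\tau_k^{-2})$ and $e_0=e_H=0$,

$$\sum_h(\Theta_{h,\texttt{SPO}}-\Theta_{h,\texttt{GRPO}})=\sum_{h=1}^{H-1}e_h(\bar u_h-\bar p_{h+1}\bar u_{h+1})+O(\tau_k^{-2})=O(\lambda_k\tau_k^{-2}).$$

Moving the argument of $\Theta_{\texttt{GRPO}}$ to the GRPO state also costs $O(\lambda_k\tau_k^{-2})$. Summing (7) gives $[\![\sum_h\bar u_h^{(k)}]\!]=O(1)$. Expanding $J$ around $u=(\tau_k,\dots,\tau_k)$ now gives

$$[\![\bar J^{(k)}]\!]=O(\tau_k^{-2}+\lambda_k^2\tau_k^{-3})=O(\tau_k^{-2}).$$

For $\tau_k\le2$, the bound $C(\tau_k-1)$ is immediate from (1). □

Let $R=1/J-1$ be the odds of failure. Note that $\delta_h\le e^{-x_h}\le R$.

**Lemma C.4.** *For each integer $q\ge1$ there is $c_q>0$ such that, for both methods and from every state, $\varepsilon_k\le c_q$ implies*

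$$\mathbb E_k(R^{(k+1)})^q\le(R^{(k)})^q-c\alpha_k(R^{(k)})^{q-1}(1-J^{(k)})^2. \tag{10}$$

*For $q=1$, this holds for every admissible schedule. If $\varepsilon_j\le\min\{c_q,c_{2q}\}$ for all $j<k$, then $\|R^{(k)}\|_q\le C/\tau_k$.*

*Proof.* Let $\mathcal B=\sum_h\delta_hb_h$. We claim that

$$\sum_h\delta_h\mathbb E\xi_h^2\le C\mathcal B,\qquad \mathcal B\ge cJ(1-J)^2. \tag{11}$$

For GRPO this follows from (5) and $\varphi(J)\ge cJ$.

For SPO, we first show that $w_h\ge cp_h$ whenever $p_1,\dots,p_{h-1}\ge1/2$. Some $l\ge h-1$ has $\mathbb P(L=l)\ge2^{-H}/(H+1)$. Consider the event that all other responses have length $l$.

- If $l=h-1$, raising $L_1$ from $h-1$ to any larger value raises $A_1$ by $\sqrt{G-1}$.
- If $l\ge h$, raising $L_1$ from $h-1$ to $l$ does the same.

All other configurations contribute nonnegatively to (2), so $w_h\ge cp_h$.

If every $p_h\ge1/2$, this gives $\mathcal B\ge c|\delta|^2$ and hence (11). Otherwise, let $j$ be the first index with $p_j<1/2$. Then $\mathcal B\ge c(\sum_{h<j}\delta_h^2+p_j)$. Now (11) follows from (5), because $P_h\le p_j$ for $h\ge j$.

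The function $f=R^q=(\prod_h(1+e^{-x_h})-1)^q$ is a nonnegative combination of exponentials $e^{-\mathbf s\cdot x}$ with $\mathbf s\in\{0,\dots,q\}^H$. Since $b\ge0$ and $\zeta$ is centered and bounded,

$$\mathbb Ee^{-\alpha\mathbf s\cdot(b+\zeta)}\le1-c\alpha\,\mathbf s\cdot b+C\alpha\varepsilon\sum_h\mathbf s_h\mathbb E\xi_h^2.$$

Sum these inequalities and use $-\partial_hf=qR^{q-1}\delta_h/J$. By (11), the expected change in $f$ is at most $-(c-C\varepsilon)\alpha R^{q-1}\mathcal B/J$. This proves (10) for small $\varepsilon$. We take $\alpha_*\le\min\{c_1,c_2,c_4\}$.

It remains to check $q=1$ in the original setting. As $R$ is convex in $x$, Jensen's inequality reduces this to $N=1$. The two responses first disagree at step 2 with probability $2p_1^2p_2\delta_2$, and then $\xi=(0,\frac12)$. They disagree at step 1 with probability $2p_1\delta_1$. In that case SPO has $\xi_1=\frac12$, while $\xi_2$ has conditional mean zero and variance $p_2\delta_2/4$.

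Use $1-e^{-1/2}\ge0.39$, and $e^y\le1+y+0.6y^2$ for $|y|\le\frac12$. The expected change in $R$ under SPO is at most

$$-2\Big[\frac{0.39\delta_1^2}{p_2}+\delta_2^2(0.39p_1-0.15\delta_1)\Big]\le-2\big[0.09\delta_1^2+\delta_2^2(0.3\delta_1^2-0.54\delta_1+0.39)\big]\le-0.18|\delta|^2.$$

Under GRPO all increments are nonnegative, and $\xi_1=\frac12$ with probability $2J\delta_1$. The expected change is at most $-0.78(\delta_1^2+p_1\delta_2^2)$. Both bounds are at most $-c(1-J)^2$.

For the last claim, (10) at order $2q$ bounds $\mathbb E(1+R)^{2q}$ by a constant. Hölder's inequality gives

$$y_j:=\mathbb E(R^{(j)})^q\le C\Big(\mathbb E\frac{(R^{(j)})^{q+1}}{(1+R^{(j)})^2}\Big)^{q/(q+1)}.$$

Thus (10) yields $y_{j+1}\le y_j-c\alpha_jy_j^{1+1/q}$. It follows that $y_{j+1}^{-1/q}\ge y_j^{-1/q}+c\alpha_j/q$, and summing proves the claim. □

Split the noise in (7) as $n_k=m_k+m'_k$, where $m_{k,h}=\alpha_ku_he^{\alpha_kb_h}\zeta_h$ is a martingale difference. Part (ii) below is the source of the cancellation between the two methods.

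**Lemma C.5.** *Both methods satisfy the following, with states evaluated at iteration $k$.*

*(i) We have $m'_{k,h}\ge0$ and $\mathbb E_km'_{k,h}\le C\alpha_k\varepsilon_k$. For integers $q\ge2$,*

$$\mathbb E_k\big(|n_{k,h}|^q+|m_{k,h}|^q\big)\le C\alpha_k\varepsilon_k^{q/2}u_h^{q-1},\qquad\|u^{(k)}\|_q\le C\tau_k.$$

*(ii) For every multi-index $\mathbf s\ne0$ there are bounded functions $\kappa_{\mathbf s,h}$, the same for both methods, such that*

$$\mathbb E_kn_k^{\mathbf s}=\alpha_k\varepsilon_k\sum_h\kappa_{\mathbf s,h}(\varepsilon_k)\,u_h^{|\mathbf s|-1}+O\big(\alpha_k\varepsilon_k|\delta|^2(1+|u|)^{|\mathbf s|}\big).$$

*Proof.* We suppress $k$. When $N=\infty$ the noise vanishes. Otherwise $\alpha\zeta=\varepsilon\sum_{i\le N}(\xi^{(i)}-b)$, and Rosenthal's inequality with (5) gives

$$\mathbb E|\alpha\zeta_h|^q\le C\big[(\alpha\varepsilon\delta_h)^{q/2}+\alpha\varepsilon^{q-1}\delta_h\big]\le C\alpha\varepsilon^{q/2}\delta_h.$$

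The bounds on $n$, $m$ and $m'$ follow from $u_h\delta_h\le1$. Also $\mathbb Ee^{q\alpha(b_h+\zeta_h)}\le1+C\alpha\delta_h$, so the expected increment of $u_h^q$ is at most $C\alpha u_h^{q-1}$. Induction on $q\ge1$ completes (i).

For (ii), put $\chi(y)=(e^{\varepsilon y}-1-\varepsilon y)/\varepsilon^2$. On bounded sets, $\chi$ is Lipschitz and $O(y^2)$, uniformly in $\varepsilon\le1$. By (6) and $b=O(|\delta|)$, every fixed multi-index $\mathbf j$ satisfies

$$\mathbb E\chi(\mathbf j\cdot(\xi-b))=G\sum_h\delta_h\chi(\mathbf j_h/G)+O(|\delta|^2).$$

Since $N\varepsilon^2=\alpha\varepsilon$, independence of the groups gives

$$\mathbb Ee^{\alpha\mathbf j\cdot\zeta}=\big(1+\varepsilon^2\mathbb E\chi(\mathbf j\cdot(\xi-b))\big)^N=1+\alpha\varepsilon G\sum_h\delta_h\chi(\mathbf j_h/G)+O(\alpha\varepsilon|\delta|^2).$$

Now expand

$$\prod_h(e^{\alpha\zeta_h}-1)^{\mathbf s_h}=\sum_{\mathbf j\le\mathbf s}(-1)^{|\mathbf s-\mathbf j|}\binom{\mathbf s}{\mathbf j}e^{\alpha\mathbf j\cdot\zeta}.$$

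The alternating sum annihilates constants. It also annihilates $\chi(\mathbf j_h/G)$ unless $\mathbf s$ is supported on $\{h\}$. Multiply by $u^{\mathbf s}e^{\alpha\mathbf s\cdot b}=u^{\mathbf s}(1+O(|\delta|))$ and use $u_h\delta_h=1-\delta_h$ to obtain (ii). □

### C.3. Proof of Theorem 3.1

For each method, let $Y_k=u^{(k)}-\bar u^{(k)}$ be the deviation from its own population trajectory. By (7),

$$Y_k=\sum_{j<k}d_j+Z_k,\qquad d_j=\alpha_j\big(\Theta(\delta^{(j)})-\Theta(\bar\delta^{(j)})\big),\qquad Z_k=\sum_{j<k}n_j.$$

Since $|\delta_h-\bar\delta_h|=\delta_h\bar\delta_h|u_h-\bar u_h|$, Lemma C.3 gives

$$|d_j|\le C\alpha_j|\delta^{(j)}|\,|Y_j|/\tau_j. \tag{12}$$

Put $M_k=\sum_{j<k}m_j$ and $E_k=\sum_{j<k}\alpha_j\varepsilon_j\le V_k$. Doob's inequality and Lemma C.5(i) give

$$\mathbb E\max_{j\le k}|M_j|^2\le CV_k,\qquad\mathbb E\max_{j\le k}|Z_j-M_j|\le CE_k. \tag{13}$$

**Proof of (i).** By Lemma C.4, $R^{(k)}$ is a nonnegative supermartingale. It converges, and

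$$\sum_k\alpha_k(1-J^{(k)})^2<\infty\quad\text{almost surely}. \tag{14}$$

Since $\sum_k\alpha_k=\infty$, the limit of $J^{(k)}$ is $1$.

**Proof of (ii).** Only finitely many moment orders are needed, depending on $\beta$. Choose $\varepsilon_*$ small enough for Lemma C.4 to apply to all of them. The estimates below hold at all iterations up to the given one.

*Step 1: size of the fluctuations.* Apply Rosenthal's inequality to $n_j-\mathbb E_jn_j$. By Lemma C.5(i),

$$\|Z_k\|_q\le CE_k+CV_k^{1/2}+C\Big(\sum_{j<k}\alpha_j\varepsilon_j^{q/2}\tau_j^{q-1}\Big)^{1/q}\le C\varepsilon_*^{1/2}\tau_k^{1-\beta/2}.$$

Lemma C.4, the Lipschitz property of $\Theta$ and (12) give $\|d_j\|_q\le C\alpha_j\min\{1,\|Y_j\|_q\}/\tau_j$. Gronwall's inequality first gives $\|Y_k\|_q\le C\varepsilon_*^{1/2}\tau_k^K$ for some constant $K\ge1$. Hence

$$\sum_{j<k}\|d_j\|_q\le C\min\{\lambda_k,\varepsilon_*^{1/2}\tau_k^K\}\le C\rho\,\tau_k^{1/2},\qquad\rho:=\varepsilon_*^{1/(8K)}.$$

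Here we bounded the minimum by a weighted geometric mean. Using (12) again, with Hölder's inequality, we conclude that

$$\|Y_k\|_q\le C\rho\,\tau_k^{1-\beta/2},\qquad\|d_k\|_q\le C\alpha_k\rho\,\tau_k^{-1-\beta/2}. \tag{15}$$

*Step 2: matching the moments.* We claim that, for each fixed multi-index $\mathbf a$,

$$\big|[\![\mathbb EY_k^{\mathbf a}]\!]\big|\le C\rho\,\tau_k^{|\mathbf a|-1}. \tag{16}$$

Expand $(d_j+n_j)^{\mathbf s}$ for $\mathbf s\ne0$. The terms containing a coordinate of $d_j$ are at most $C|d_j|(1+|u^{(j)}|)^{|\mathbf s|-1}$, which is controlled by (15). For the remaining term, use Lemma C.5(ii) and substitute $u_h^{(j)}=\tau_j+Y_{j,h}+O(\lambda_j)$. Since $\varepsilon_j\lambda_j\le C\rho\tau_j^{-\beta/2}$, we obtain

$$\mathbb E_j(d_j+n_j)^{\mathbf s}=\alpha_j\varepsilon_j\sum_h\kappa_{\mathbf s,h}(\varepsilon_j)(\tau_j+Y_{j,h})^{|\mathbf s|-1}+O_{L^2}\big(\alpha_j\rho\,\tau_j^{|\mathbf s|-2-\beta/2}\big).$$

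The polynomial in $Y_j$ on the right is the same for both methods. Insert this into

$$Y_{j+1}^{\mathbf a}-Y_j^{\mathbf a}=\sum_{0\ne\mathbf s\le\mathbf a}\binom{\mathbf a}{\mathbf s}Y_j^{\mathbf a-\mathbf s}(d_j+n_j)^{\mathbf s}.$$

Taking expectations and subtracting the two methods gives

$$\big|[\![\mathbb EY_{j+1}^{\mathbf a}]\!]-[\![\mathbb EY_j^{\mathbf a}]\!]\big|\le C\alpha_j\sum_{|\mathbf a'|<|\mathbf a|}\tau_j^{|\mathbf a|-1-|\mathbf a'|}\big|[\![\mathbb EY_j^{\mathbf a'}]\!]\big|+C\alpha_j\rho\,\tau_j^{|\mathbf a|-2-\beta/2}.$$

The term $\mathbf a'=0$ vanishes. For $|\mathbf a|=1$, the right side therefore sums to at most $C\rho$, because $\beta>0$. For $|\mathbf a|\ge2$, induction on $|\mathbf a|$ bounds it by $C\alpha_j\rho\tau_j^{|\mathbf a|-2}$. Summing over $j$ proves (16).

*Step 3: comparing accuracies.* Regard $P_h$ as a function of $u$. Its derivatives of order $i\ge1$ are $O(\tau_k^{-i-1})$ wherever all coordinates are at least $c\tau_k$.

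Expand $P_h$ around $\bar u^{(k)}$ through order $q-1$, where $q=\lceil4/\beta\rceil$. The remainder is at most $C(|Y_k|/\tau_k)^q$. This is Taylor's theorem when $|Y_k|\le\frac12\min_h\bar u_h^{(k)}$. Otherwise $|Y_k|/\tau_k\ge c$, and the bound holds for $P_h$ and for each Taylor term separately. By (15), the expected remainder is $O(\rho\tau_k^{-2})$.

For $1\le|\mathbf a|<q$, Lemma C.3 gives $[\![\partial^{\mathbf a}P_h(\bar u^{(k)})]\!]=O(\lambda_k\tau_k^{-|\mathbf a|-2})$. With (15) and (16), this yields

$$\big|[\![\partial^{\mathbf a}P_h(\bar u^{(k)})\,\mathbb EY_k^{\mathbf a}]\!]\big|\le C\rho\big(\tau_k^{-2}+\lambda_k\tau_k^{-2-\beta/2}\big).$$

Therefore

$$\big|\mathbb E[\![P_h^{(k)}]\!]-[\![\bar P_h^{(k)}]\!]\big|\le C\rho\,\tau_k^{-2}. \tag{17}$$

For $\tau_k\le2$ we need an extra factor $\tau_k-1$. Let $X_j=x^{(j)}-\bar x^{(j)}$. Both $b$ and $P_h$ have bounded first and second derivatives in $x$. From (1),

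$$\mathbb E|X_{j+1}|^2\le(1+C\alpha_j)\mathbb E|X_j|^2+C\alpha_j\varepsilon_*,\qquad|\mathbb EX_{j+1}|\le(1+C\alpha_j)|\mathbb EX_j|+C\alpha_j\mathbb E|X_j|^2.$$

So $\mathbb E|X_k|^2$, $|\mathbb EX_k|$ and $|\mathbb EP_h^{(k)}-\bar P_h^{(k)}|$ are all at most $C\varepsilon_*(\tau_k-1)$ in this range.

The left side of (17) is thus at most $C\rho D_k$ in both ranges. Taking $\varepsilon_*$ small and applying Lemma C.3 proves (ii).

**Proof of (iii).** For $y\in(0,1]$, (13) gives $\mathbb P(\sup_k|Z_k|>y)\le CV_\infty/y^2$. Suppose that $\sup_k|Z_k|\le y$.

While $|Y_j|\le1/2$, we have $|\delta^{(j)}|\le C/\tau_j$, so (12) gives $|d_j|\le C\alpha_j|Y_j|/\tau_j^2$. Since $\sum_j\alpha_j/\tau_j^2\le C$, Gronwall's inequality and induction give $|Y_k|\le Ky$ for all $k$. Here $K$ is a constant, and we require $Ky\le1/2$.

It follows that $|P_h^{(k)}-\bar P_h^{(k)}|\le CKy/\tau_k^2$. Take $y$ to be a small constant multiple of $t$, and apply this bound to both runs. Since $D_k\ge t/\tau_k^2$ when $\tau_k\ge1+t$, Lemma C.3 proves (iii).

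**Proof of (iv).** The assumptions force every $N_k$ to be finite, so each $\mathcal F_n$ is finite. We will find $c'>0$ with the following property: almost surely, for all large $n$, each sign of $[\![J^{(k)}]\!]$ has conditional probability at least $c'$, given $\mathcal F_n$, of occurring at some $k\ge n$. Lévy's zero–one law, applied to the event that this sign occurs after a fixed time, then proves (iv).

*Case 1: $\varepsilon_k\to0$.* Here $E_k=o(\tau_k)$. We also have

$$V_k\le\tau_kE_k,\qquad E_k^2\le2\sum_{j<k}\alpha_j\varepsilon_jE_{j+1},\qquad\varepsilon_j(\tau_j-1)\le E_j,$$

the last by monotonicity. Since $V_k\to\infty$, these give

$$V_k=o(\tau_k^2),\qquad E_k=o(\sqrt{V_k}),\qquad\max_{j<k}\varepsilon_j\tau_j=o(\sqrt{V_k}). \tag{18}$$

By (14) and Cauchy–Schwarz, $\sum_j\alpha_j|\delta^{(j)}|/\tau_j<\infty$ almost surely. Pathwise Gronwall, (12) and (13) give $\max_{j\le k}|Y_j|=O_{\mathbb P}(\sqrt{V_k})$. Splitting $\sum_jd_j$ into a fixed initial part and a tail now gives

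$$Y_k=M_k+o_{\mathbb P}(\sqrt{V_k}).$$

In particular, $u_h^{(k)}/\tau_k\to1$ in probability.

View $\sum_hM_{k,h}$ as a martingale with one increment per sampled group. Iteration $j$ contributes conditional variance $\alpha_j\varepsilon_j\sigma_j^2$, where by (6)

$$\sigma_j^2=\mathrm{Var}\Big(\sum_hu_he^{\alpha_jb_h}\xi_h\,\Big|\,\mathcal F_j\Big)=\frac1G\sum_hu_h^2\delta_h+O(|u|^2|\delta|^2).$$

Thus $\sigma_j^2/\tau_j\to H/G$ in probability. The convergence also holds in $L^1$, because $\sigma_j^2\le C|u^{(j)}|$ by (5) and $u^{(j)}/\tau_j$ is bounded in $L^2$. So the total conditional variance divided by $V_k$ tends to $H/G$.

The sum of the third absolute moments is at most $C\sum_{j<k}\alpha_j\varepsilon_j^2\tau_j^2$, which is $o(V_k^{3/2})$ by (18). The martingale central limit theorem applies.

Finally, $\partial J/\partial u_h=J/(u_h(1+u_h))$. The mean value theorem gives

$$\tau_k^2(J^{(k)}-\bar J^{(k)})=\sum_hM_{k,h}+o_{\mathbb P}(\sqrt{V_k}).$$

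By independence and the upper bound in Lemma C.3,

$$\frac{\tau_k^2\,[\![J^{(k)}]\!]}{\sqrt{V_k}}\ \Longrightarrow\ \mathcal N(0,2H/G).$$

Conditioning on an atom of $\mathcal F_n$ preserves independence, convergence in probability and in $L^1$, and the martingale property after time $n$. So the same limit holds conditionally, and we may take $c'=1/2$.

*Case 2: $\varepsilon_k\downarrow\varepsilon>0$.* Now $\alpha_k\ge\varepsilon$ and $N_k\le1/\varepsilon$. By (i), both runs eventually have $R\le1/4$. Condition on $\mathcal F_n$ at such a time. Choose either run, let $z$ be its current value of $R$, and put $T=\lceil K/z\rceil$.

With probability at least $(1+z)^{-GT/\varepsilon}\ge e^{-G(K+1)/\varepsilon}$, the chosen run samples only correct responses for $T$ iterations. It then does not move.

The other run exceeds $R=1$ with probability at most $1/4$, by the supermartingale maximal inequality. For that run, let

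$$y_j=\mathbb E_n\Big[R^{(n+j)}\mathbf 1\big\{\max_{i\le j}R^{(n+i)}\le1\big\}\Big].$$

By (10) and Jensen's inequality, $y_{j+1}\le y_j-c\varepsilon y_j^2$. So $y_T\le1/(c\varepsilon T)\le z/4$ if $K=K(\varepsilon)$ is large. By Markov's inequality, the other run has $R^{(n+T)}<z$ with probability at least $1/2$. Independence gives $c'=\frac12e^{-G(K+1)/\varepsilon}$.

**Proof of (v).** Constants may now depend on $\alpha$ and $N$. Put $a=\alpha/(NG)$.

*Step 1: limiting phases.* Call an iteration *regular* if at most one of its $NG$ responses is incorrect. An irregular iteration has conditional probability at most $C(1-J)^2$. By (14), almost surely only finitely many occur.

By (6), a regular iteration with a mistake at step $h$ adds exactly $a$ to $x_h$. It adds $a\delta_j$ to $x_j$ for $j>h$, and leaves earlier coordinates unchanged. The extra terms $a\delta_j$ have finite expected sum, by (10). So $x_h^{(k)}$, minus $a$ times the number of iterations with a mistake at step $h$, converges almost surely. In particular, $x_h^{(k)}\bmod a$ has a limit $\theta_h\in\mathbb R/a\mathbb Z$.

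*Step 2: the expected error.* Let $\mathcal E_1,\mathcal E_2,\dots$ be independent unit exponential variables, and define

$$W=a\sum_{j\ge1}e^{-aj}\mathcal E_j,\qquad\Pi(s)=\mathbb E\exp\Big(s-a\Big\lfloor\frac{s-\log W}{a}\Big\rfloor\Big).$$

The function $\Pi$ has period $a$. It is continuous because $W$ has a density and a finite mean. We claim that, for both methods,

$$\tau_k\,\mathbb E(1-J^{(k)})-\sum_h\mathbb E\,\Pi(\log\tau_k-\theta_h)\to0. \tag{19}$$

Fix $h$ and $\kappa>0$. Let $I_k$ count the iterations in $[n,k)$ with a mistake at step $h$. The conditional probability of such an iteration is $(1+o(1))(\alpha/a)e^{-x_h^{(k)}}$. By Step 1, with probability tending to one as $n\to\infty$, both of the following hold for all $k\ge n$:

- $|x_h^{(k)}-x_h^{(n)}-aI_k|\le\kappa$;
- the conditional probability that $I$ increases is within a factor $e^{\pm\kappa}$ of $(\alpha/a)\exp(-x_h^{(n)}-aI_k)$.

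Given $\mathcal F_n$, let $I^\pm$ be birth chains started at zero, with jump probabilities $\min\{1,e^{\pm\kappa}(\alpha/a)\exp(-x_h^{(n)}-ai)\}$ in state $i$. All three counters move by unit steps. Driving them with common uniform variables therefore gives $I^-\le I\le I^+$ on the event above.

The holding times of $I^\pm$ are independent geometric variables. Measured in $\tau$, the time that $x_h^{(n)}+aI^\pm$ spends at a high level $y-aj$ has mean $e^{\mp\kappa}ae^{y-aj}$. Hence its hitting time of level $y$, divided by $e^y$, converges in law to $e^{\mp\kappa}W$.

Consequently, the distribution function of $x_h^{(n)}+aI_k^\pm$ differs uniformly by $o(1)$ from that of $\log\tau_k-\log W\pm\kappa$ rounded down to the lattice $x_h^{(n)}+a\mathbb Z$.

Apply the sandwich to $\min\{\tau_ke^{-x_h^{(k)}},K\}$. Let $k\to\infty$, then $n\to\infty$, then $\kappa\to0$, using that $W$ has a density. Lemma C.4 bounds $\tau_kR^{(k)}$ in $L^2$, so we may finally let $K\to\infty$. This gives

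$$\tau_k\mathbb Ee^{-x_h^{(k)}}-\mathbb E\,\Pi(\log\tau_k-\theta_h)\to0.$$

Since $1-J=\sum_he^{-x_h}+O(R^2)$, (19) follows.

*Step 3: no Fourier coefficient of $\Pi$ vanishes.* For $\omega\in(2\pi/a)\mathbb Z$,

$$\frac1a\int_0^a\Pi(s)e^{-\mathrm i\omega s}\,ds=\frac{e^a-1}{a(1-\mathrm i\omega)}\,\mathbb EW^{1-\mathrm i\omega}.$$

Partial fractions express the law of $W$ as a signed mixture of exponential laws with means $ae^{-aj}$ and weights

$$\pi_j=\prod_{l\ge1,\ l\ne j}(1-e^{a(j-l)})^{-1}.$$

To justify this, start with finite sums of exponentials. Their weights are dominated by the summable sequence $C\prod_{l=1}^{j-1}(e^{al}-1)^{-1}$, so we may pass to the limit. Since $e^{\mathrm i\omega aj}=1$,

$$\mathbb EW^{1-\mathrm i\omega}=\mathbb E\mathcal E_1^{1-\mathrm i\omega}\sum_j\pi_j(ae^{-aj})^{1-\mathrm i\omega}=a^{-\mathrm i\omega}\,\mathbb E\mathcal E_1^{1-\mathrm i\omega}\,\mathbb EW.$$

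The middle factor is Euler's gamma function at $2-\mathrm i\omega$, which is nonzero.

*Step 4: the phase laws differ.* Let $\nu=\sum_h[\![\mathrm{Law}(\theta_h)]\!]$, a signed measure of total mass zero. Consider the following event for SPO. The first batch consists of one group with prefix lengths $(0,1,2,\dots,2)$ and $N-1$ entirely correct groups, and all later iterations are regular.

This event has positive probability. After the first batch, finitely many prescribed regular iterations can make $R$ arbitrarily small. From then on, (10) bounds the probability of any irregular iteration by $CR<1$.

Since $H\ge3$, the special group is an all-negative-sample group. On our event,

$$\theta_1=a\,|A(\varrho)|/\sqrt{G-1}\pmod a,$$

where $A(\varrho)$ is the standardized value of $0$ in the list $(0,\varrho,1,\dots,1)$. The function $|A|$ is real analytic on $(0,1)$. It is nonconstant, since its limits at the endpoints are $\sqrt{(G-2)/2}$ and $\sqrt{G-1}$.

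The GRPO phase laws do not depend on $\varrho$ and have at most countably many atoms. So, for all but countably many $\varrho$, SPO has an atom at a point where GRPO has none. For these values, $\nu\ne0$.

By Step 3, the convolution $\Pi*\nu$ is then not identically zero. It is continuous and periodic with mean zero, so it takes both signs. By (19),

$$\tau_k\,\mathbb E[\![J^{(k)}]\!]=-(\Pi*\nu)(\log\tau_k)+o(1).$$

The sequence $\log\tau_k$ tends to infinity with increments tending to zero, so every point of $\mathbb R/a\mathbb Z$ is a limit point of it. Since $\tau_k=1+\alpha k$, this proves (v). □
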